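\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Scalar equations and the shape of a delta-function]
{Scalar equations with distributions and the shape of a delta-function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the space $\mathcal T'$ of distributions with dynamic test functions a delta-function carries a functional parameter, its shape. The jump which it produces in an autonomous equation is unchanged if the shape is reparametrized or if retraced pieces are added to it (tree-like equivalence). We show that no further part of the shape can be discarded, even when the state is scalar. For any number of inputs we construct an autonomous equation on the line, with bounded analytic coefficients, whose jump map on an arbitrary interval determines every summable shape up to tree-like equivalence. Generic smooth coefficients have the same property. The main step strengthens the Hambly--Lyons uniqueness theorem: a continuous path of bounded variation which acts trivially in all smooth scalar equations is tree-like.
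\end{abstract}

\maketitle

\section{Introduction}

It has long been known that a vector-valued measure does not suffice to describe an impulse control. When several inputs have an atom at the same moment, the jump of the solution depends on how they are interleaved during that moment \cite{BR}. Kinzebulatov \cite{Kin} includes this information in the control by considering the equation
\begin{equation}\label{sys}
\dot x=f(x)+g(x)v
\end{equation}
in the space $\mathcal T'$ of distributions with dynamic test functions \cite{DK}. There a delta-function $\delta_\tau^\alpha$ with $m$ components has a \emph{shape} $\alpha$, a summable function $J=[-\frac12,\frac12]\to\R^m$ whose components have integral $1$. Let $\langle\cdot,\cdot\rangle$ be the componentwise product. By \cite[Theorem 3]{Kin}, a term $\langle c,\delta^\alpha_\tau\rangle$ of $v$ produces the \emph{jump map} $x(\tau-)\mapsto x(\tau+)=\gamma(1/2)$, where
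\begin{equation}\label{jump}
\dot\gamma(s)=g(\gamma(s))\langle c,\alpha(s)\rangle,\qquad \gamma(-1/2)=x(\tau-).
\end{equation}
Under the Frobenius condition this map does not depend on $\alpha$. Without that condition it may still depend on very little of $\alpha$.

\begin{example}\label{affine}
For the scalar equation $\dot x=\delta_0^{\alpha_1}+x\,\delta_0^{\alpha_2}$ we have
\[
x(0+)=\exp(1)\,x(0-)+\int_J\alpha_1(s)\exp\Bigl(\int_s^{1/2}\alpha_2\Bigr)ds .
\]
Thus the pair of functions $(\alpha_1,\alpha_2)$ can be replaced by one number.
\end{example}

One may therefore ask whether the representation theorem of \cite{Kin} can be improved by replacing the shape with a smaller object, at least in low dimension. Equation \eqref{jump} is driven by the curve $s\mapsto\langle c,\int_{-1/2}^s\alpha\rangle$. Its jump map is not affected by the parametrization of this curve, or by pieces which are traversed and then retraced.

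\begin{definition}[\cite{HL,BGLY}]
A continuous curve $u:[0,L]\to\R^m$ is \emph{tree-like} if it is the composition of a closed curve in an $\R$-tree with a continuous map of the tree to $\R^m$. Two curves are \emph{equivalent} if the first, followed by a translate of the second run backwards, is tree-like.
\end{definition}

\begin{theorem}[Hambly--Lyons \cite{HL}; see also \cite{BGLY}]\label{HLthm}
A continuous curve of bounded variation is tree-like if and only if all its iterated integrals vanish.
\end{theorem}

We prove that this equivalence is the only possible reduction, already in dimension one. From now on $x\in\R$ and $g(x)$ is a row of length $m$. This is the system of \cite{Kin} in which only the first coordinate moves. We show that a curve of bounded variation which gives the identity map in all smooth scalar equations is tree-like (Theorem \ref{main}). We then give one bounded analytic $g$ which detects every curve of bounded variation that is not tree-like, and show that such $g$ form a dense $G_\delta$ set in $C^\infty$ (Theorem \ref{single}). When the pair $(f,g)$ has this property, the map from initial to terminal values of \eqref{sys}, on any interval, determines the classical distribution underlying $v$ and the equivalence class of each of its shapes (Theorem \ref{distr}).

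Theorem \ref{HLthm}, which extends a theorem of Chen \cite{Chen}, tests a curve by systems of unbounded dimension. Gl\"uckstad, Mu\c ca Cirone and Teichmann \cite{GMT} recover the iterated integrals up to order $k$ from the terminal map of a system of dimension at least $k-1$. Tlas \cite{Tlas} tests $C^1$ loops by all connections with a given semisimple group, so that the state contains both the loop and the group. Bailleul and Diehl \cite{BD} use a rank condition and observe the flow at intermediate times. In dimension one, developments into $SL_2(\R)$, that is, Riccati equations, have been used for curves with restrictions on the direction of the velocity \cite{LX,BG}. For polygonal curves the question is close to the existence of free groups of diffeomorphisms \cite{Gra}. In the center problem for the Abel equation, tree-like curves give the universal centers of Brudnyi \cite{Bru}, and other centers exist \cite{GGS}. We know of no earlier result for scalar equations which covers all curves of bounded variation.

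There are two obstacles in dimension one. Vector fields on the line satisfy Lie identities, so the iterated integrals cannot be read off order by order (see \cite{GMT} and Example \ref{formal}). Also, a closed trajectory on the line crosses almost every level in its range at least twice, so a local change of $g$ cannot act on just one piece of the curve. Our proof uses these crossings. In Section 2 we reduce the problem to simple closed curves in a group of jump maps. In Section 3 we exclude a class of finite identities in this group. In Section 4 we show that the crossings of a typical level would produce such an identity. Section 5 contains the examples.

\subsection{Notations}
The inner product in $\R^m$ is denoted by a dot, and $T_c$ is the translation $x\mapsto x+c$. Let $\B_m$ be the space of smooth functions $\R\to\R^m$ which are bounded together with each derivative. Convergence and density of functions refer to locally uniform convergence of all derivatives. Trigonometric polynomials may have arbitrary real frequencies. Those with rational frequencies are already dense.

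A \emph{path} is a Lipschitz map $u:[0,L]\to\R^m$. A continuous curve of bounded variation is made into a path by the arclength parametrization. For $g\in\B_m$ let $\Phi_u(g)$ be the diffeomorphism $x(0)\mapsto x(L)$ given by
\begin{equation}\label{ode}
\dot x=g(x)\cdot\dot u .
\end{equation}
We use the following standard properties.

(A) The value $\Phi_u(g)(x)$ and its derivatives in $x$ depend continuously on $g$, and depend only on the restriction of $g$ to a neighbourhood of the trajectory. Moreover, $\Phi_u(g(\cdot+y))(0)=\Phi_u(g)(y)-y$.

(B) If $g$ is real analytic, then so is $\Phi_u(g)$. If $g$ runs over a finite-dimensional affine space of functions which are bounded and holomorphic in the strip $|\operatorname{Im}x|<1$, then $\Phi_u(g)(x)$ is real analytic in $(g,x)$.

By (A), we have $\Phi_u=\Phi_{\tilde u}$ as soon as $\Phi_u(g)(0)=\Phi_{\tilde u}(g)(0)$ for a dense set of $g$.

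\section{The group of jump maps}

Let $G$ be the set of all maps $\Phi_u:\B_m\to\operatorname{Diff}(\R)$. It is a group under pointwise composition, since paths can be concatenated and reversed. Taking $g$ constant, we see that $\pi(\Phi_u):=u(L)-u(0)$ is a well defined homomorphism $G\to\R^m$. For $\psi\in G$ let $|\psi|$ be the infimum of the lengths of the paths $u$ with $\Phi_u=\psi$. Integration of \eqref{ode} gives
\begin{equation}\label{euler}
|\pi(\psi)|\le|\psi|,\qquad
|\psi(g)(x)-x-g(x)\cdot\pi(\psi)|\le C_g|\psi|^2 .
\end{equation}
Hence $d(\psi,\psi'):=|\psi'\psi^{-1}|$ is a right-invariant metric on $G$. The \emph{lift} of a path $u$ is the Lipschitz curve $\rho(s):=\Phi_{u|[0,s]}$ in $G$.

\begin{definition}
A path $u:[0,L]\to\R^m$, $L>0$, is a \emph{simple relation} if $|\dot u|=1$ almost everywhere, $\rho(L)=1$, and $\rho$ is injective on $[0,L)$.
\end{definition}

The next reduction follows the idea of regarding the group of signatures as a tree \cite{BGLY,LZ}.

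\begin{lemma}\label{reduction}
If the union of the images of two lifts contains a simple closed curve, then there exists a simple relation.
\end{lemma}
\begin{proof}
The union has finite one-dimensional Hausdorff measure, so the curve is rectifiable. Let $c:[0,L]\to G$ be its arclength parametrization, translated on the right so that $c(0)=1$. Put $u=\pi\circ c$. By \eqref{euler}, $u$ is $1$-Lipschitz, and $x(s):=c(s)(g)(x_0)$ satisfies
\[
x(s')-x(s)=g(x(s))\cdot(u(s')-u(s))+O(|s'-s|^2).
\]
Thus $x$ solves \eqref{ode}, and $c$ is the lift of $u$. It follows that $d(c(s),c(s'))\le\int_s^{s'}|\dot u|$ for $s<s'$. Since $c$ has length $L$, we get $|\dot u|=1$ almost everywhere.
\end{proof}

\section{Words and identities}

Fix a unit vector $e\in\R^m$. Let $a^t\in G$ correspond to the straight segment from $0$ to $te$, and let $A=\{a^t:t\in\R\}$. In this section $h,h_1,h_2,\dots$ denote elements of $\B_m$ with values orthogonal to $e$. We write $\psi[h]:=\psi(e+h)$. Then $a^t[h]=T_t$, and $\psi[0]$ is always a translation.

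\begin{lemma}\label{letter}
If $\psi[h]$ does not depend on $h$, then $\psi\in A$.
\end{lemma}
\begin{proof}
For some $c$ we have $\psi(g)=a^c(g)$ whenever $g\cdot e\equiv1$. The change of variable $\xi=\int dx/(g\cdot e)$ extends this to all $g$ with $\inf g\cdot e>0$. If $g$ is a trigonometric polynomial, the equality therefore holds at $g+\lambda e$ for large $\lambda$. By (B) it holds for $\lambda=0$, and by density $\psi=a^c$.
\end{proof}

\begin{definition}
A \emph{word} of length $k\ge1$ is a function of the variables $h_c$ of the form
\[
W=\beta_k\,\psi_k[h_{c_k}]\,\beta_{k-1}\cdots\beta_1\,\psi_1[h_{c_1}]\,\beta_0,
\]
where $\psi_i\in G\setminus A$ and the $\beta_i$ are fixed increasing analytic diffeomorphisms of $\R$. It is \emph{reduced} if for each $1\le i<k$ either $c_i\ne c_{i+1}$ or $\beta_i$ is not a translation.
\end{definition}

To study words we need a variant of the classical linear independence of exponentials.

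\begin{lemma}\label{expo}
Let $b_\kappa:\R\to\R^r$ be finitely many analytic maps with nonconstant pairwise differences. Let $V$ be a finite-dimensional space of analytic functions $\R\to\mathbb C$, and let $Q_\kappa:\R^r\to V$ be continuous. If
\[
\sum_\kappa \exp(\mathrm i\,\omega\cdot b_\kappa(x))\,Q_\kappa(\omega)(x)=0
\]
for all $\omega$ and $x$, then all $Q_\kappa$ vanish.
\end{lemma}
\begin{proof}
Choose $x_0$ at which the vectors $b_\kappa'$ are distinct and the Wronskian of $V$ is nonzero. Then $V$ has a basis $q_j(x)=(x-x_0)^j+O((x-x_0)^{\dim V})$, $0\le j<\dim V$. The Wronskian at $x_0$ of the functions
\[
q_j(x)\exp\bigl(\mathrm i\,\omega\cdot(b_\kappa(x)-b_\kappa(x_0))\bigr)
\]
is a polynomial in $\omega$. We claim that it is not zero. Choose $\omega_0$ such that the numbers $\lambda_\kappa=\omega_0\cdot b_\kappa'(x_0)$ are distinct, and put $\omega=n\omega_0$, $x=x_0+\xi/n$. After multiplication by $n^j$ our functions converge, as $n\to\infty$, to $\xi^j\exp(\mathrm i\lambda_\kappa\xi)$. The Wronskian of the limits vanishes nowhere, which proves the claim. Outside the zero set of the polynomial we get $Q_\kappa(\omega)=0$, and continuity completes the proof.
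\end{proof}

\begin{lemma}\label{split}
Let $B_1,\dots,B_n$ be increasing analytic diffeomorphisms of $\R$ with nonconstant pairwise differences. Let $\psi_i\in G$, $\psi_i[0]=\id$, and
\[
R(h_1,\dots,h_n):=\bigl(B_{c_k}^{-1}\psi_k[h_{c_k}]B_{c_k}\bigr)\cdots\bigl(B_{c_1}^{-1}\psi_1[h_{c_1}]B_{c_1}\bigr).
\]
If $R(h,\dots,h)=\id$ for all $h$, then $R(h_1,\dots,h_n)=\id$ for all $h_1,\dots,h_n$.
\end{lemma}
\begin{proof}
We extend derivatives at $h=0$ to complex directions by multilinearity. Fix $r\ge1$ and vectors $p_l\perp e$, and let $f_l(x)=\exp(\mathrm i\omega_lx)p_l$, $1\le l\le r$. Let $S$ be a nonempty set of indices. By the translation rule in (A), the mixed derivative of $\psi_i[h](x)$ at $h=0$ in the directions $f_l$, $l\in S$, equals
\begin{equation}\label{symbol}
C_{i,S}(\omega)\exp\Bigl(\mathrm i\sum_{l\in S}\omega_lx\Bigr),
\end{equation}
where $C_{i,S}$ is continuous.

For $\kappa\in\{1,\dots,n\}^r$ let $R_\kappa$ be the derivative of order $r$ of $R$ at $0$ in which the direction $f_l$ is applied to the variable $h_{\kappa_l}$. At $0$ each bracket in $R$ is the identity, so the argument of $\psi_i$ is $B_{c_i}(x)$. By the chain rule, $R_\kappa(x)$ is a finite sum of products. Their factors are analytic functions of $x$ independent of $\omega$, and $x$-derivatives of functions \eqref{symbol} evaluated at $B_{c_i}(x)$. In each product the sets $S$ form a partition of $\{1,\dots,r\}$, and $\kappa_l=c_i$ for $l\in S$. Hence
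\[
R_\kappa(x)=\exp\Bigl(\mathrm i\sum_l\omega_lB_{\kappa_l}(x)\Bigr)Q_\kappa(\omega)(x),
\]
with $Q_\kappa$ as in Lemma \ref{expo}. The hypothesis gives $\sum_\kappa R_\kappa=0$, so each $R_\kappa$ is zero. By (B), $R=\id$ on trigonometric polynomials, and by density everywhere.
\end{proof}

\begin{theorem}\label{words}
No reduced word is a constant function of its variables.
\end{theorem}
\begin{proof}
We use induction on the length $k$. For $k=1$ this is Lemma \ref{letter}. Let $k\ge2$.

1) Suppose that at least two variables occur in $W$, and let $h_c$ be one of them. Consider the part $W'$ of $W$ between two consecutive occurrences of $h_c$. Either it is a single $\beta_i$, which is not a translation, or it is a shorter reduced word in the other variables.

In the second case some value of $W'$ is not a translation. Indeed, for compactly supported arguments $W'$ agrees with $W'(0)$ at all large $x$. If all its values were translations, it would be constant on such arguments, and hence on all arguments. This contradicts the induction hypothesis.

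Thus, for suitable $x,x'$, the function $W'(x)-W'(x')-x+x'$ is nonzero at some tuple of trigonometric polynomials. By (B), the span of these finitely many tuples contains one at which none of the parts $W'$ is a translation. Fix the variables other than $h_c$ at this tuple. We obtain a shorter reduced word in $h_c$, and it is not constant.

2) Suppose that only one variable $h$ occurs and that $W$ is constant. Moving a translation from $\psi_i$ to $\beta_i$, we may assume that $\psi_i[0]=\id$. With $P_i=\beta_{i-1}\cdots\beta_0$ we then have
\[
\bigl(P_k^{-1}\psi_k[h]P_k\bigr)\cdots\bigl(P_1^{-1}\psi_1[h]P_1\bigr)=\id .
\]
Write $P_i=T_{t_i}B_{c_i}$, where the $B_c$ have nonconstant pairwise differences. Since $P_{i+1}=\beta_iP_i$ and $\beta_i$ is not a translation, the new labels satisfy $c_{i+1}\ne c_i$. Apply Lemma \ref{split} to the elements $a^{-t_i}\psi_ia^{t_i}\notin A$. It gives a constant reduced word of length $k$ with at least two variables, contrary to 1).
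\end{proof}

\begin{corollary}\label{mixed}
Let $N\ge1$, $\psi_0,\dots,\psi_N\in G$, $\eta_j=\pm1$, and
\begin{equation}\label{identity}
\psi_N\,a^{\eta_Nt}\,\psi_{N-1}\cdots\psi_1\,a^{\eta_1t}\,\psi_0=1\quad\text{for all }t\in\R.
\end{equation}
Then $\psi_j\in A$ for some $0<j<N$.
\end{corollary}
\begin{proof}
Put $c_0=0$ and $c_j=\eta_1+\dots+\eta_j$. Applying $\pi$, we get $c_N=0$, so $N\ge2$. Take compactly supported $h_c$, and evaluate \eqref{identity} at $g=e+\sum_ch_c(\cdot-ct)$ and at a fixed point $x$. While the factor $\psi_j$ acts, the trajectory stays at a distance from $c_jt$ which is bounded independently of $t$. For large $t$ we therefore obtain
\[
\psi_N[h_{c_N}]\cdots\psi_0[h_{c_0}](x)=x .
\]
By (A) this holds for all $h_c$. Suppose that $\psi_j\notin A$ for $0<j<N$. Since $c_{j+1}\ne c_j$, the left-hand side is then a reduced word, in which $\psi_0$ and $\psi_N$ are treated as fixed translations if they belong to $A$. This contradicts Theorem \ref{words}.
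\end{proof}

\section{Level crossings and the uniqueness theorem}

Until the end of the proof of Theorem \ref{norel}, $u$ is a simple relation with lift $\rho$. No distributions occur in this section, and $v$ denotes a vector. Let $\Lambda\subset(0,L)$ be the set of Lebesgue points of $\dot u$.

\subsection{Regular levels}
Choose trigonometric polynomials $b_k$ whose span is dense in $\B_m$, scaled so that $|b_k|\le2^{-k}$ in the strip $|\operatorname{Im}x|<1$. Give $\Theta=[-1,1]^{\mathbb N}$ the product of the normalized Lebesgue measures, and put
\[
g_\theta:=\sum_k\theta_kb_k,\qquad F(s,\theta):=\rho(s)(g_\theta)(0).
\]
A level $y\ne0$ is \emph{regular} for $\theta$ if every solution $s$ of $F(s,\theta)=y$ belongs to $\Lambda$ and satisfies $g_\theta(y)\cdot\dot u(s)\ne0$. These solutions are isolated and form a compact set, so there are finitely many. We denote them by $s_1<\dots<s_N$, and put
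\[
v_j:=\dot u(s_j),\qquad X_j:=g_\theta(y)\cdot v_j=\partial_sF(s_j,\theta).
\]

The next lemma lets us keep the crossing times fixed in an identity while $g$ varies. We write $z=(\theta,y)$ and $H(\sigma,z)=H(\sigma,g_\theta,y)$. The variables $y$ and $\sigma$ may be absent.

\begin{lemma}\label{freeze}
Let $\Omega$ be a measurable set of points $z$, and let $\sigma:\Omega\to(0,L)^N$ be continuous. Let $H(\sigma,g,y)$ be continuous in $g$ and analytic in $(g,y)$ in the sense of {\rm(B)}. Suppose that each partial derivative $H'$ of $H$ in the coordinates of $z$, including $H$ itself, is jointly continuous near the graph of $\sigma$, and that for almost all $z\in\Omega$
\begin{equation}\label{insens}
H'(\sigma(z'),z)-H'(\sigma(z),z)=o(|z'-z|)
\end{equation}
as $z'\to z$ in $\Omega$ along any coordinate line. If $H(\sigma(z),z)=0$ almost everywhere on $\Omega$, then for almost all $z\in\Omega$ the function $H(\sigma(z),\cdot,\cdot)$ vanishes on $\B_m\times\R$.
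\end{lemma}
\begin{proof}
Suppose that $H'(\sigma(z),z)=0$ almost everywhere on $\Omega$. By the Fubini theorem, almost every such $z$ is a limit of other such points $z'$ on the $k$-th coordinate line. By \eqref{insens} and the mean value theorem,
\[
0=H'(\sigma(z'),z')-H'(\sigma(z),z)=(z_k'-z_k)\bigl(\partial_{z_k}H'(\sigma(z),z)+o(1)\bigr).
\]
By induction, all the countably many derivatives vanish at $(\sigma(z),z)$ for almost all $z$. For such $z$, analyticity gives $H(\sigma(z),\cdot,\cdot)=0$ on $(g_\theta+\operatorname{span}\{b_k\})\times\R$, which is dense.
\end{proof}

For fixed $s\in\Lambda$ the function $g\mapsto g(\rho(s)(g)(0))\cdot\dot u(s)$ is nonzero at the constant $g=\dot u(s)$. By Lemma \ref{freeze} it is nonzero at almost every $g_\theta$. So, for almost all $\theta$,
\begin{equation}\label{nondeg}
\partial_sF(s,\theta)\ne0\quad\text{for almost all }s.
\end{equation}
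For such $\theta$, both images and preimages of null sets under the Lipschitz function $F(\cdot,\theta)$ are null, the latter by the area formula. In particular, almost all levels are regular, and almost every $s$ lies on a regular level.

\begin{lemma}\label{partner}
On a regular level, for each $i$ there is $j\ne i$ with $v_j=\pm v_i$.
\end{lemma}
\begin{proof}
We make a needle variation in the state variable. Write $g=g_\theta$ and $F=F(\cdot,\theta)$. Take a smooth $\chi\not\equiv0$ with $0\le\chi\le1$ and support in $(-1,1)$. Take $p\in\R^m$ such that the numbers $\lambda_j=p\cdot v_j/X_j$ satisfy $|\lambda_j|<1/2$. Let $F_\varepsilon$ be the solution starting at $0$ for the coefficient $g+\chi((\cdot-y)/\varepsilon)p$. Let $w_j>0$ be the derivative at $y$ of the unperturbed flow from $s_j$ to $L$, and put
\[
\Delta_j=\sgn X_j\int\frac{\lambda_j\chi(\xi)}{1+\lambda_j\chi(\xi)}\,d\xi,\qquad
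d_j=w_j^{-1}\sum_{i<j}w_i\Delta_i .
\]
Fix $K$ with $K|X_j|/2>2+|d_j|+|d_j+\Delta_j|$ for all $j$. We show successively that, as $\varepsilon\to0$, the quotient $(F_\varepsilon-F)/\varepsilon$ tends to $d_j$ at $s_j-K\varepsilon$ and to $d_j+\Delta_j$ at $s_j+K\varepsilon$.

In the window $|s-s_j|\le K\varepsilon$ put $s=s_j+\varepsilon\sigma$ and $F_\varepsilon=y+\varepsilon\xi$. Since $s_j\in\Lambda$, we have $\dot u(s_j+\varepsilon\sigma)\to v_j$ in $L^1(-K,K)$. Hence $\xi$ converges to the solution of
\[
d\xi/d\sigma=X_j(1+\lambda_j\chi(\xi)),\qquad \xi(-K)=-KX_j+d_j .
\]
This solution crosses $[-1,1]$ in time $\int_{-1}^1|X_j|^{-1}(1+\lambda_j\chi)^{-1}d\xi$. Therefore $\xi(K)=KX_j+d_j+\Delta_j$.

Outside the windows, continue $F_\varepsilon$ as a solution of the unperturbed equation. Up to $o(\varepsilon)$, its deviation from $F$ obeys the linearized equation, which takes $d_j+\Delta_j$ to $d_{j+1}$. This continuation avoids the layer $|x-y|\le\varepsilon$. Near $s_j$ this follows from $|F(s)-y|\ge|X_j||s-s_j|/2$ and the choice of $K$, and elsewhere $F$ stays away from $y$. So the continuation is indeed $F_\varepsilon$.

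It follows that $F_\varepsilon(L)-F(L)=\varepsilon\sum_jw_j\Delta_j+o(\varepsilon)$. The left-hand side is zero, so $\sum_jw_j\Delta_j=0$. Scaling $p$ and expanding in the scale factor, we get
\[
\sum_j\sgn(X_j)\,w_j\lambda_j^k=0\qquad(k\ge1).
\]
Choose $p$ so that all $\lambda_j\ne0$, and $\lambda_i=\lambda_j$ only if $v_i/X_i=v_j/X_j$. By the Vandermonde determinant, no value $\lambda_i$ occurs just once. Since the $v_j$ are unit vectors, the lemma follows.
\end{proof}

\begin{lemma}\label{countable}
Outside a null set, $\dot u$ takes at most countably many values.
\end{lemma}
\begin{proof}
For $s\in\Lambda$ let $E_s=\{s'\in\Lambda:\dot u(s')=\pm\dot u(s)\}$. It suffices to show that $E_s$ has positive measure for almost all $s$. Otherwise the Fubini theorem gives $s_0\in\Lambda$ such that $E_{s_0}$ is null and the level $F(s_0,\theta)$ is regular for almost all $\theta$. Put
\[
H(s,g)=\rho(s)(g)(0)-\rho(s_0)(g)(0).
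\]
By Lemma \ref{partner} there is a least $\sigma(\theta)\in E_{s_0}\setminus\{s_0\}$ with $H(\sigma(\theta),g_\theta)=0$. By the Luzin theorem, $\sigma$ is continuous on a compact set $\Omega$ of positive measure.

Since $\partial_sF\ne0$ at $(\sigma(\theta),\theta)$, the function $\sigma$ has the derivative $-\partial_{\theta_k}H/\partial_sF$ along the $k$-th coordinate line, relative to $\Omega$, at every point which is not isolated on that line. On each line, the set where this derivative is nonzero is a countable union of pieces on which $\sigma$ has a Lipschitz inverse. This set is null because $\sigma$ takes values in a null set. Thus $\sigma(\theta')-\sigma(\theta)=o(|\theta'-\theta|)$ along coordinate lines, for almost all $\theta\in\Omega$.

All $\theta$-derivatives of $H$ are Lipschitz in $s$, so \eqref{insens} holds. Lemma \ref{freeze} now gives $\rho(\sigma(\theta))=\rho(s_0)$ for some $\theta$. This contradicts the injectivity of $\rho$.
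\end{proof}

\subsection{Insertion of segments}
By Lemma \ref{countable} we can choose the vector $e$ of Section 3 so that $\dot u=e$ on a set of positive measure. An \emph{insertion} is a finite set $P$ of pairs $(s,\eta)$ with distinct times $s\in(0,L)$ and signs $\eta=\pm1$. For insertions $P_1,\dots,P_r$ and $t\in\R^r$, let $u_t$ be the path obtained by cutting $u$ and inserting the segment $\eta t_le$ at time $s$, for each $l$ and each $(s,\eta)\in P_l$. Write
\[
\partial:=\partial_{t_1}\cdots\partial_{t_r}|_{t=0}.
\]
We call $(P_1,\dots,P_r)$ \emph{neutral} if $\partial\,\Phi_{u_t}(g)(0)=0$ for all $g\in\B_m$. The empty tuple is neutral, since $\Phi_u=1$. A regular level defines the insertion
\[
P(\theta,y):=\{(s_j,\eta_j):\ v_j=\eta_je\}.
\]

\begin{lemma}\label{insert}
If $(P_1,\dots,P_r)$ is neutral, then so is $(P_1,\dots,P_r,P(\theta,y))$ for almost all $(\theta,y)$.
\end{lemma}
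\begin{proof}
1) Let $s$ be different from the times in $P_1,\dots,P_r$. Consider the solution driven by $u_t$ and starting at $0$. Let $x_t(s)$ be its value at the moment corresponding to $s$, and let $w_t(s)$ be the derivative of the remaining flow at that point. Between insertion times,
\begin{equation}\label{xw}
\dot x_t=g(x_t)\cdot\dot u,\qquad \dot w_t=-w_t\,g'(x_t)\cdot\dot u .
\end{equation}
Hence, for a fixed vector $v$,
\begin{equation}\label{bracket}
\frac{d}{ds}\bigl[w_t\,g(x_t)\cdot v\bigr]=w_t\bigl[(g'\cdot v)(g\cdot\dot u)-(g'\cdot\dot u)(g\cdot v)\bigr],
\end{equation}
and the right-hand side vanishes where $\dot u=v$. Put
\[
Z(s,v,g):=\partial\bigl[w_t(s)\,g(x_t(s))\cdot v\bigr].
\]
The expression in brackets is the derivative of the terminal value under the insertion of a short segment in the direction $v$ at time $s$. So we have to prove that, for almost all $(\theta,y)$,
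\begin{equation}\label{goal}
\sum_{j:\,v_j=\pm e}Z(s_j,v_j,g)=0\quad\text{for all }g\in\B_m .
\end{equation}

2) Fix $\theta$ satisfying \eqref{nondeg}, and let $g=g_\theta$. Let $O$ be the line with the values of $F$ at the insertion times removed. For $\varphi\in C_c^\infty(O)$, differentiate the identity $\partial\,\Phi_{u_t}(g+\varepsilon\varphi e)(0)=0$ at $\varepsilon=0$. For small $t$ the inserted segments contribute nothing, and we get
\begin{equation}\label{var}
\int_0^L\partial\bigl[w_t\varphi(x_t)\bigr]\,e\cdot\dot u\,ds=0 .
\end{equation}
Let $\zeta(s)$ be the vector of all derivatives of $(x_t(s),w_t(s))$ at $t=0$ which have order at most one in each $t_l$. Its first entry is $\zeta_0=F(s,\theta)$. By \eqref{xw}, $\dot\zeta=Y_{\dot u}(\zeta)$ between insertion times, where the smooth vector field $Y_v$ is linear in $v$. Also
\[
\partial[w_t\varphi(x_t)]=\sum_{i=0}^rc_i(\zeta)\varphi^{(i)}(\zeta_0)
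\]
with polynomials $c_i$. On the set where $g(\zeta_0)\cdot v\ne0$ define
\[
D_v=\frac{Y_v}{g(\zeta_0)\cdot v},\quad
M_i^v=\frac{(e\cdot v)\,c_i}{|g(\zeta_0)\cdot v|},\quad
Q^v_{r+1}=0,\quad Q_i^v=M_i^v-D_vQ^v_{i+1}.
\]
By the area formula, the functions $\mu_i(y)=\sum_jM_i^{v_j}(\zeta(s_j))$ are summable, and \eqref{var} reads $\sum_i\int\mu_i\varphi^{(i)}dy=0$.

Define Schwartz distributions on $O$ by $\nu_{r+1}=0$ and $\nu_i=\mu_i-\nu_{i+1}'$. Then $\nu_0=0$. The equations $\nu_{i+1}'=\mu_i-\nu_i$ show in turn that $\nu_1,\dots,\nu_r$ are locally absolutely continuous. We claim that
\begin{equation}\label{nu}
\nu_i(y)=\sum_jQ_i^{v_j}(\zeta(s_j))\quad\text{for almost all }y.
\end{equation}
By Lemma \ref{countable} and the Luzin theorem, almost all of $O$ is covered by countably many compact sets of regular levels on which $N$ and the $v_j$ are constant and the $s_j$ are continuous. Since $s_j\in\Lambda$, the function $\zeta$ has the derivative $Y_{v_j}(\zeta)$ at $s_j$. Hence, relative to such a compact set, $y\mapsto Q^{v_j}_{i+1}(\zeta(s_j))$ has the derivative $(D_{v_j}Q^{v_j}_{i+1})(\zeta(s_j))$ at its non-isolated points. If \eqref{nu} holds for $i+1$, the sum of these derivatives equals $\nu_{i+1}'$ almost everywhere. This proves \eqref{nu} by downward induction.

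It remains to compute $Q_0^v$. Put $X=g\cdot v$, and solve \eqref{xw} with $\dot u\equiv v$ on a short interval, through given data $\zeta$ with $X(\zeta_0)\ne0$. For $\varphi$ supported close to $\zeta_0$, integration by parts gives
\[
(e\cdot v)\int\partial[w_t\varphi(x_t)]\,ds=\int Q_0^v\,\varphi\,dy,
\]
where $Q_0^v$ is taken along this solution. On the other hand, $w_tX(x_t)$ is constant by \eqref{bracket}. So for small $t$
\[
\int w_t\varphi(x_t)\,ds=w_tX(x_t)\int\frac{\varphi}{X|X|}\,dy .
\]
Therefore $Q_0^v=(e\cdot v)\,\partial[w_tX(x_t)]/(X|X|)$. With $\epsilon_j=\sgn X_j$, formula \eqref{nu} for $i=0$ becomes
\begin{equation}\label{balance}
\sum_j\frac{\epsilon_j\,(e\cdot v_j)\,Z(s_j,v_j,g_\theta)}{(g_\theta(y)\cdot v_j)^2}=0
\quad\text{for almost all }(\theta,y).
\end{equation}

3) Cover almost all of $\Theta\times\R$ by countably many compact sets $\Omega$ on which $y$ is regular, $N$, $v_j$, $\epsilon_j$ are constant, and the $s_j$ are continuous and different from the insertion times. On such a set let $\sigma(z)=(s_1,\dots,s_N)$ and
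\[
H(\sigma,g,y)=\sum_j\epsilon_j\,(e\cdot v_j)\,Z(\sigma_j,v_j,g)\prod_{i\ne j}(g(y)\cdot v_i)^2 .
\]
From $F(s_j,\theta)=y$ and $X_j\ne0$ we get $s_j(z')-s_j(z)=O(|z'-z|)$ along coordinate lines in $\Omega$. By \eqref{bracket}, the $s$-derivative of $Z(s,v_j,g_\theta)$, and of each of its $\theta$-derivatives, is $O(|\dot u(s)-v_j|)$. Since $s_j\in\Lambda$, each of these functions changes by $o(|s-s_j|)$ near $s_j$. This proves \eqref{insens}.

By \eqref{balance} and Lemma \ref{freeze}, for almost all $z\in\Omega$ we have $H(\sigma(z),g,y')=0$ for every $g$ and $y'$. Given $g$ and $q\in\R^m$, take $y'$ far from the trajectory and modify $g$ near $y'$ so that $g(y')=q$. This does not change $Z$. Hence
\[
\sum_j\frac{\epsilon_j\,(e\cdot v_j)\,Z(s_j,v_j,g)}{(q\cdot v_j)^2}=0
\]
as a rational function of $q$. Multiply by $(q\cdot e)^2$, and let $q$ tend to a vector orthogonal to $e$ but to no $v_j\ne\pm e$. Only the terms with $v_j=\pm e$ remain. For all of them $\epsilon_j(e\cdot v_j)=\sgn(g_\theta(y)\cdot e)$, so we obtain \eqref{goal}.
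\end{proof}

\begin{theorem}\label{norel}
There are no simple relations. Consequently, the union of the images of two lifts contains no simple closed curve.
\end{theorem}
\begin{proof}
By the choice of $e$ and \eqref{nondeg}, $P(z)$ is nonempty on a set of positive measure. On a subset $\Omega$ of positive measure its cardinality $N$ and its sequence of signs are constant. Choose $z_0=(\theta_0,y_0)\in\Omega$ such that
\[
P:=P(z_0)=\{(s_1,\eta_1),\dots,(s_N,\eta_N)\},\qquad s_1<\dots<s_N,
\]
lies in the support of the image of the measure on $\Omega$ under $z\mapsto P(z)$. Put $s_0=0$, $s_{N+1}=L$ and $\psi_j=\rho(s_{j+1})\rho(s_j)^{-1}$.

Fix $r$. By Lemma \ref{insert} we can choose $P_1,\dots,P_r$ one after another, with the same signs as $P$ and with times arbitrarily close to those of $P$, so that the tuple is neutral. The map $\Phi_{u_t}(g)$ is a composition of the maps $a^{\pm t_l}(g)$ and of the flows between consecutive insertion times. As $P_l\to P$, these flows converge with all derivatives to the identity or to the $\psi_j(g)$. Since the $a^t$ commute, the tuple $(P,\dots,P)$ is neutral.

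For this tuple $\Phi_{u_t}$ depends only on $t_1+\dots+t_r$. As $r$ is arbitrary, the function
\[
t\mapsto\bigl(\psi_Na^{\eta_Nt}\cdots\psi_1a^{\eta_1t}\psi_0\bigr)(g)(0),\qquad t\in\R,
\]
has zero Taylor series at $0$. For trigonometric polynomials $g$ it is analytic, so it vanishes. Thus \eqref{identity} holds.

By Corollary \ref{mixed}, $\psi_j=a^c$ for some $0<j<N$ and some $c$. The map $\psi_j(g_{\theta_0})$ fixes $y_0$, while the vector field $g_{\theta_0}\cdot e$ does not vanish at $y_0$. Hence $c=0$ and $\rho(s_j)=\rho(s_{j+1})$, a contradiction. The second assertion follows from Lemma \ref{reduction}.
\end{proof}

\begin{theorem}\label{main}
A continuous curve $u$ of bounded variation in $\R^m$ is tree-like if and only if $\Phi_u(g)=\id$ for all $g\in\B_m$.
\end{theorem}
\begin{proof}
Let $\Phi_u=1$. Give the image $\Gamma$ of the lift $\rho$ the length metric induced by $d$. The curve $\rho$ is closed and is Lipschitz for this metric. So $\Gamma$ is a compact length space, and hence is geodesic. By Theorem \ref{norel} it contains no simple closed curve, so it is an $\R$-tree. Since $u=u(0)+\pi\circ\rho$, the curve $u$ is tree-like.

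Conversely, let $u$ be tree-like and let $g$ be a trigonometric polynomial. The Taylor coefficients of the analytic function $\varepsilon\mapsto\Phi_u(\varepsilon g)(0)$ are linear combinations of iterated integrals of $u$. They vanish by Theorem \ref{HLthm}, so $\Phi_u=1$.
\end{proof}

\section{Equations which determine the shape}

\begin{definition}
A function $g\in C^\infty(\R,\R^m)$ is \emph{faithful} if every path $u$ for which $\Phi_u(g)$ is defined and equal to the identity on some nonempty open interval is tree-like.
\end{definition}

We pass from all equations to a single one by G.~D.~Birkhoff's device of a function with dense translates \cite{Bir}. Let $p_1,p_2,\ldots\in[-1,1]^m$ be a sequence whose blocks of $n$ consecutive terms are dense in $[-1,1]^{mn}$ for every $n$. For example, write all finite blocks of rational vectors one after another. Independent uniformly distributed vectors also have this property almost surely. Put
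\begin{equation}\label{gstar}
g_*(x):=\sum_{k=1}^\infty p_k\exp\bigl(-(x-k)^2\bigr).
\end{equation}

\begin{theorem}\label{single}
The function $g_*$ is faithful, and so is every analytic $g\in\B_m$ with $g(x)-g_*(x)\to0$ as $x\to+\infty$. The faithful functions form a dense $G_\delta$ subset of $C^\infty(\R,\R^m)$.
\end{theorem}
\begin{proof}
1) Let $g$ be such a function, and let $\Phi_u(g)=\id$ on an interval. By (B) this holds on $\R$. By (A) it then holds for all translates of $g$ and for their limits. Among these limits are all finite sums
\begin{equation}\label{gauss}
\sum_{|k|\le n}q_k\exp\bigl(-(x-k)^2\bigr)
\end{equation}
with $q_k\in[-1,1]^m$. To see this, approximate the block $(q_k)$ padded with many zeros. The derivatives converge too, because each derivative of $g$ is bounded. By (B) the identity extends to all $q_k\in\R^m$. The sums \eqref{gauss} are the products of $\exp(-x^2)$ with Laurent polynomials in $\exp(2x)$, so they are dense. Hence $\Phi_u=1$, and Theorem \ref{main} applies.

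2) Adding the sums \eqref{gauss} to $g_*$, we obtain a dense set of faithful functions. Let $\{g_j\}$ be a dense sequence in $\B_m$. By Theorem \ref{main}, $g$ is not faithful exactly when there are integers $j,n$, an open interval $I$ with rational ends, and an $n$-Lipschitz path $u:[0,1]\to\R^m$, $u(0)=0$, with the following two properties. First, $|\Phi_u(g_j)(0)|\ge1/n$. Second, all solutions of \eqref{ode} starting in $I$ stay in $[-n,n]$ and return to their initial values.

Solutions of \eqref{ode} depend continuously on $g$ and on $u$, for uniform convergence of $n$-Lipschitz paths. So, by the Arzel\`a--Ascoli theorem, the set of such $g$ is closed for fixed $j,n,I$.
\end{proof}

Let us return to \eqref{sys}. As in \cite{Kin}, let $v=\dot u\in\mathcal T_m'$, where $u\in s\mathbb{BV}_m$. Thus $u$ is a function of bounded variation together with absolutely continuous dynamic values $u(\tau)(\cdot):J\to\R^m$, which join $u(\tau-)$ to $u(\tau+)$ and have summable lengths. For $v\ge0$ their components are nondecreasing.

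Fix $t_0<t_1$. The points $(t,u(t)(s))$, $t\in[t_0,t_1]$, $s\in J$, taken in the lexicographic order of $(t,s)$, form a rectifiable curve $U$ in $\R^{1+m}$. Written in the arclength of $U$, the equations of \cite[Theorem 3]{Kin} are \eqref{ode} with the coefficient $(f,g)$. Hence the \emph{terminal map} $x(t_0-)\mapsto x(t_1+)$ equals $\Phi_U(f,g)$.

\begin{theorem}\label{distr}
Let $(f,g):\R\to\R^{1+m}$ be faithful. Let $u,\tilde u\in s\mathbb{BV}_m$ and $u(t_0-)=\tilde u(t_0-)$. Suppose that the terminal maps of \eqref{sys} for $\dot u$ and $\dot{\tilde u}$ are defined and coincide on a nonempty open interval. Then for every $\tau\in[t_0,t_1]$ we have $u(\tau\pm)=\tilde u(\tau\pm)$, and the dynamic values $u(\tau)(\cdot)$ and $\tilde u(\tau)(\cdot)$ are equivalent. If both controls are non-negative, these dynamic values have the same arclength parametrization.
\end{theorem}
\begin{proof}
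By faithfulness $U$ and $\tilde U$ are equivalent, so their lifts have the same ends. The image of each lift contains an arc joining these ends. By Theorem \ref{norel} the two arcs coincide. The first coordinate of $\pi$ takes every value $t\in(t_0,t_1)$ on this arc.

For all but countably many $t$, both dynamic values at $t$ are constant. Then each lift has only one point with first coordinate $t$, and this point lies on the common arc. So the lifts agree at these times, and by continuity at $\tau-$ and $\tau+$ for all $\tau$. Applying $\pi$ gives $u(\tau\pm)=\tilde u(\tau\pm)$. Moreover, the two dynamic values at $\tau$ define the same element of $G$, so they are equivalent by Theorem \ref{main}.

Finally, a nonconstant curve with nondecreasing components is injective when parametrized by arclength. Its lift is therefore an arc. Two such arcs with the same ends coincide by Theorem \ref{norel}.
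\end{proof}

\begin{corollary}
Let $g\in\B_m$ be faithful and let $c\in\R^m$ have positive components. Let $\alpha,\tilde\alpha$ be non-negative shapes, parametrized so that $c\cdot\alpha$ and $c\cdot\tilde\alpha$ are constant on $J$. If the jump maps of $\langle c,\delta_\tau^\alpha\rangle$ and $\langle c,\delta_\tau^{\tilde\alpha}\rangle$ agree on a nonempty open interval, then $\alpha=\tilde\alpha$ almost everywhere.
\end{corollary}
\begin{proof}
The two curves driving \eqref{jump} are equivalent and have nondecreasing components. By the last paragraph of the preceding proof they coincide up to parametrization. On both of them the sum of the coordinates equals $(s+\frac12)\sum_ic_i$, so the parametrizations coincide as well.
\end{proof}

The hypothesis of the viability theorem of \cite{Kin} allows no further reduction of the shapes either.

\begin{example}
Take $g_*$ with $1+m$ components, and let
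\[
(f,g)(x)=\tanh\bigl(x(x-1)\bigr)\,g_*(x).
\]
All coefficients vanish at $0$ and $1$. Hence $M=[0,1]$ has the property of viability for every control, and the inequality of \cite[Theorem 6]{Kin} holds as an equality. By Theorem \ref{single} the pair $(f,g)$ is faithful. So the terminal map on $M$, and even its Taylor series at the equilibrium $0$, determines the control in the sense of Theorem \ref{distr}.
\end{example}

\begin{example}
Let $m=2$ and $n\in\mathbb N$. Adding to $g_*$ a polynomial multiplied by $\exp(-x^2)$, we obtain a faithful analytic $g$ with $g_1=x^2+O(x^n)$ and $g_2=x^3+O(x^n)$. Let $\dot u_1,\dot u_2$ be any summable functions on $[0,1]$. By Theorems \ref{main} and \ref{single}, all small solutions of
\[
\dot x=g_1(x)\dot u_1(t)+g_2(x)\dot u_2(t)
\]
satisfy $x(1)=x(0)$ if and only if $u$ is tree-like. In the terminology of \cite{Bru}, every center of this equation is universal. For the Abel equation itself, $g=(x^2,x^3)$, this fails even for polynomial $u$ \cite{GGS}.
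\end{example}

The last example explains why the iterated integrals cannot be recovered from scalar equations order by order.

\begin{example}\label{formal}
Vector fields on the line satisfy the well-known identity
\[
\sum_{\sigma\in S_4}\sgn(\sigma)\,[V_{\sigma(1)},[V_{\sigma(2)},[V_{\sigma(3)},[V_{\sigma(4)},V_5]]]]=0 .
\]
Indeed, each term contains four derivatives, while an expression alternating in four functions needs at least $0+1+2+3$. The left-hand side is a nonzero element $\ell$ of the free Lie algebra. Let $n\ge5$. By the Chow--Rashevskii theorem there is a path $u$ in $\R^5$ whose iterated integrals up to order $n$ are the coefficients of $\exp\ell$. This path has a nonzero iterated integral of order five, although $\Phi_u(\varepsilon g)(x)=x+O(\varepsilon^{n+1})$ for every $g\in\B_5$. Nevertheless, by Theorem \ref{single}, $\Phi_u(g_*)$ is not the identity on any open interval.
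\end{example}

\end{document}
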